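# Regeneration blocks for linear processes with non-Gaussian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerative methods of inference cut a time series at random times into i.i.d. blocks. We determine which invertible linear processes can be cut in this way when the innovations have a smooth, light-tailed, non-Gaussian density. The criterion is an approximation property of the transfer function, and it is the same for all such densities. It also determines which moments of the block length can be finite, and whether the process is a function of a Harris chain. For an autoregression with completely monotone coefficients $c_k$, it reads $\sum c_k\log k<\infty$. The Gaussian law is a true exception: with Gaussian innovations, the same autoregression can always be cut.

**Keywords:** regeneration, Nummelin splitting, linear processes, Harris chains, empirical likelihood.
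**MSC codes:** 60G10, 60K05, 62M10.

## 1. Introduction

Regenerative block empirical likelihood (ReBEL), proposed by Harari-Kermadec (2011), cuts a time series into i.i.d. blocks of random length and treats each block as one observation. It shares this principle with the bootstrap of Bertail and Clémençon (2006), in contrast with the fixed-length blocks of Kitamura (1997). The blocks come from the returns of a Markov chain to an atom, or from the splitting technique of Nummelin (1978) and Athreya and Ney (1978).

Harari-Kermadec stresses that Markov models cover much of time series analysis, and that the method suits series with non-normal innovations. Yet the likelihood uses only the blocks, and not the Markov property. Which series have such blocks, and does the answer depend on the normality of the innovations? The natural test case is a linear process $X_t=\sum_k a_k\varepsilon_{t-k}$, which in general is not Markov of any order.

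Several sufficient conditions are known. ARMA processes with absolutely continuous innovations are functions of Harris chains (Mokkadem 1988). On discrete alphabets, Lalley (1986), Berbee (1987) and Comets, Fernández and Ferrari (2002) construct blocks for processes with infinite memory. A finite mean length is obtained when the worst-case influence of the past beyond lag $n$ is summable in $n$. For an autoregression with coefficients $c_k$, the analogous condition is $\sum k|c_k|<\infty$.

Mixing criteria for linear processes (Pham and Tran 1985) do not settle the question, because mixing does not imply a Harris representation (Berbee and Bradley 1984). Neither do covariances: every positive continuous spectral density is that of a function of a countable positive recurrent chain (Brown, Rosenthal and Zhou 2026). We know of no earlier necessary and sufficient condition for non-Gaussian linear processes of infinite order.

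This paper gives one. For the autoregressions of Section 5, it replaces the weight $k$ by $\log k$ and shows that this weight cannot be lowered. The logarithm is present for every non-Gaussian law in our class, however close to normal, and absent for the normal law.

The cuts are built with the random-cluster coupling of Edwards and Sokal (1988); see also Berbee (1989) for one-dimensional Gibbs measures. The work lies in writing the log-density as a sum of nonnegative local terms. For the converse, regeneration provides a product measure below the joint law of many windows. We test this bound on couplings of the windows, as in entropic proofs of Blaschke–Santaló inequalities (Courtade and Wang 2025). An innovation and its score can be steered separately exactly when the law is not Gaussian. The truncation proof of Grothendieck's inequality (Vershynin 2018, Section 3.5) turns this freedom into the required estimate.

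Section 2 fixes the framework. Section 3 gives the cutting algorithm and the main theorem, and Section 4 treats Harris chains. Section 5 works out an example. Proofs are in the appendix.

## 2. Preliminary statement

### 2.1 Framework

For a summable sequence $(a_k)_{k\in\mathbb Z}$, the letter $a$ also denotes the function $a(\omega)=\sum a_ke^{2\pi ik\omega}$ on $\mathbb T=\mathbb R/\mathbb Z$ and the operator $(ax)_t=\sum a_kx_{t-k}$. We write $\|a\|_p$ for norms on $\mathbb T$ and $|x|$ for Euclidean norms. Polynomials are trigonometric polynomials.

We consider $X=a\varepsilon$ under the following hypotheses.

**H1.** The $a_k$ are real and summable, and $a(\omega)$ never vanishes.

**H2.** The $\varepsilon_t$ are i.i.d. and centred, with law $\lambda(dx)=e^{-V(x)}dx$. The function $V$ is $C^3$, the derivatives $V''$ and $V'''$ are bounded, and $\liminf_{|x|\to\infty}V''(x)>0$.

By Wiener's lemma, $b=1/a$ has summable coefficients, and $\varepsilon=bX$. Hypothesis H2 allows skewed and multimodal laws. It holds, for instance, for any centred bounded variable plus an independent Gaussian variable of arbitrarily small variance. We put $\psi=V'$ and $\Gamma=\sup|V''|$. Note that $\mathbb E\psi(\varepsilon_0)=0$ and $\mathbb E\varepsilon_0\psi(\varepsilon_0)=1$.

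Under H2, $V$ is a bounded perturbation of a uniformly convex function. Hence $\lambda$ satisfies a logarithmic Sobolev inequality (Bakry, Gentil and Ledoux 2014, Chapter 5). We use three standard consequences, due respectively to Herbst, Otto and Villani (2000), and Aida and Stroock (1994). With constants independent of the dimension, and for $2\le p<\infty$,

$$\mathbb Ee^{\langle k,\varepsilon\rangle}\le e^{C|k|^2},\qquad W_2^2(\mu,\lambda^{\otimes n})\le C\,\mathrm{Ent}(\mu),\qquad \|F-\mathbb EF\|_{L^p}\le C_p\big\||\nabla F|\big\|_{L^p}.\tag{1}$$

Here $W_2$ is the Wasserstein distance, $\mathrm{Ent}$ is the entropy relative to $\lambda^{\otimes n}$, and $F$ is a smooth function of $\varepsilon$.

### 2.2 Regenerative sequences

A stationary sequence $X$ is *regenerative* if, on an extension of the probability space, there is a $\{0,1\}$-valued sequence $R$ such that:

- $(X,R)$ is stationary, and $R$ has infinitely many ones in both directions;
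- given $R_0=1$, the blocks obtained by cutting $X$ between $t$ and $t+1$ whenever $R_t=1$ are i.i.d.

The cuts may depend on the whole path and on extra randomness. Let $\tau$ be the length of a block. By Kac's formula, $\rho=\mathbb P(R_0=1)$ equals $1/\mathbb E\tau$. For $\kappa\ge1$, the return time condition of Harari-Kermadec is

$$\mathbf{H0}(\kappa):\quad \mathbb E\tau^\kappa<\infty .$$

Thus H0(1) holds for every regenerative sequence.

A function of a stationary positive recurrent atomic chain is regenerative. Conversely, a regenerative sequence is a function of such a chain, whose state is the remaining part of the current block.

## 3. The regenerative case

### 3.1 Cutting algorithm

Formally, $X$ has density proportional to $e^{-H}$, where $H(x)=\sum_tV((bx)_t)$. An *energy* is a formal sum $\Phi=\sum_t\phi^{(t)}$ of all translates of a function $\phi$ of the sequence $x$. We only use its increments

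$$\Delta_h\Phi=\sum_t\big[\phi^{(t)}(X+h)-\phi^{(t)}(X)\big],\qquad h\text{ finitely supported}.$$

Since $bh$ is summable, the series $\Delta_hH$ converges in $L^1$. By Kakutani's theorem on product measures, $X+h$ and $X$ have equivalent laws, and

$$\mathbb EF(X-h)=\mathbb E\big[F(X)e^{-\Delta_hH}\big].\tag{2}$$

Fix $\kappa\ge1$. An energy $\Phi$ is *admissible with cost at most $c$* if there are countably many functions $\phi_i\ge0$, each depending on $n_i$ consecutive coordinates, such that:

- $\sum_in_i^\kappa\,\mathbb E\phi_i(X)\le c<\infty$;
- for every $h$, the difference $\Delta_h\Phi-\sum_i\Delta_h\sum_t\phi_i^{(t)}$ is a.s. a function of those $X_t$ for which $h_t\ne0$.

In words, $\Phi$ is a sum of nonnegative local terms, up to single-site terms. The last series converges absolutely a.s., because only the translates meeting the support of $h$ contribute. Countable sums of admissible energies are admissible, provided that their costs are summable and their increments converge in probability.

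**Algorithm 1** (Cutting by random ties).

1. Write $-H$ in admissible form.
2. Given $X$, independently for each $i$ and $t$, tie together the $n_i$ sites of $\phi_i^{(t)}$ with probability $1-\exp(-\phi_i^{(t)}(X))$.
3. Set $R_s=1$ if no tie contains both $s$ and $s+1$.

**Proposition 1.** *Assume H1 and H2. If $-H$ is admissible with cost at most $c$, then Algorithm 1 makes $X$ regenerative, with $\mathbb E\tau\le e^c$.*

### 3.2 Main theorem

For a continuous function $f$ on $\mathbb T$ and $j\ge0$, define

$$[f]_j=\sum_I\sup_I|f|,\qquad D_j(f)=\min\big\{[f-g]_j:\ g\text{ a polynomial of degree}\le2^j\big\}.$$

The sum runs over the $2^j$ arcs $I=[i2^{-j},(i+1)2^{-j}]$. Local suprema of this kind are classical in approximation theory (Sendov and Popov 1988).

**Theorem 1.** *Assume H1 and H2, let $\kappa\ge1$, and suppose that the innovations are not Gaussian. Then $X$ can be cut into i.i.d. blocks satisfying H0($\kappa$) if and only if*

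$$\sum_{j\ge0}2^{j(\kappa-1)}D_j(a)<\infty.\tag{3}$$

*In particular, $X$ is regenerative if and only if $\sum_jD_j(a)<\infty$. Condition (3) remains sufficient for Gaussian innovations.*

**Remark 1** (Size of the coefficients). We have
$$2^j\max_{|k|>2^j}|a_k|\le D_j(a)\le2^j\sum_{|k|>2^j}|a_k|.$$
Thus $\sum|k|^\kappa|a_k|<\infty$ is sufficient. It is also necessary when $a$ is supported on the powers of two. Regular coefficients can decay much more slowly, as Section 5 shows.

**Remark 2** (Empirical likelihood). When (3) holds with $\kappa=2$, the proof produces an aperiodic atomic chain satisfying H0(2). For a bounded estimating function, the other moment conditions of Harari-Kermadec (2011, Section 3.1) follow. If the block covariance has full rank, the $\chi^2$ limit proved there therefore holds for these blocks. As with exact Nummelin splitting, drawing the cuts requires knowledge of the model.

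## 4. The case of general Harris chains

A Harris chain may only have small sets of order $q>1$. Splitting then gives 1-dependent blocks, so one could expect Harris chains to represent more linear processes than atomic chains do. They do not. State spaces are assumed to be standard Borel.

**Theorem 2.** *Assume H1 and H2, with non-Gaussian innovations. The following are equivalent:*

(a) *$X$ has the law of $(F(\xi_t))_t$ for some stationary positive Harris chain $\xi$ and some measurable $F$;*

(b) *the same holds with an atomic chain;*

(c) *$\sum_jD_j(a)<\infty$.*

When (c) fails, neither stacking lagged values nor adding hidden variables brings the series into the Harris framework.

## 5. Illustrative example

Consider the stationary autoregression

$$X_t=\sum_{k\ge1}c_kX_{t-k}+\varepsilon_t,\qquad c_k=\int_{[0,1)}s^{k-1}\mu(ds),\qquad\sum_kc_k<1,$$

where $\mu$ is a positive measure. Here $b=1-c$, and H1 holds.

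**Theorem 3.** *Assume H2.*

(a) *With Gaussian innovations, $X$ is always regenerative.*

(b) *With non-Gaussian innovations, $X$ is regenerative if and only if $\sum c_k\log k<\infty$. For $\kappa>1$, H0($\kappa$) can be achieved if and only if $\sum k^{\kappa-1}c_k<\infty$.*

Take, for instance, $c_k$ proportional to $(k+1)^{-1}\log^{-2}(k+1)$, a completely monotone sequence. The Gaussian series can be cut into i.i.d. blocks. Now add to each innovation an independent variable equal to $\pm\delta$ with equal probabilities. For every $\delta>0$, the new series is not a function of any positive Harris chain, although its autocorrelations are unchanged.

## 6. Conclusion

For smooth light-tailed innovations other than Gaussian ones, the existence of regeneration blocks and the possible moments of their length depend only on the filter. Blocks exist far beyond Markov models of finite order, but non-normality can destroy them. Our results do not cover heavy tails, discontinuous densities, or transfer functions with zeros on the circle. Estimating the cutting rule from data is a separate problem.

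## Appendix A. Proofs

Constants $C$ may depend on $a$, $V$, $\kappa$ and a given regenerative or Harris representation. They never depend on the scale $j$ or on the number of windows.

### A.1 Polynomial approximation

Let $K_N(\omega)=|N^{-1}\sum_{t=1}^Ne^{2\pi it\omega}|^2$. Then $K_1=1$, $K_{2N}\le K_N$, $\int K_N=1/N$, and $K_N\ge1/3$ for $|\omega|\le1/(2N)$.

The de la Vallée Poussin kernel $N(4K_{2N}-K_N)$ reproduces polynomials of degree at most $N$. Its $L^1$ norm is at most $3$ and its modulus is at most $3NK_N$. Hence

$$|g|\le3N\,|g|*K_N\qquad\text{if }\deg g\le N.\tag{4}$$

Let $p_j$ be the convolution of $b$ with this kernel for $N=2^j$, and put

$$p_{-1}=0,\qquad r_j=b-p_j,\qquad d_j=p_j-p_{j-1},\qquad u_j=p_ja-1=-ar_j.$$

The polynomial $p_j$ has real coefficients and degree less than $2^{j+1}$. Its coefficients converge to those of $b$ in $\ell^1$. Since $[f*g]_j\le2\|g\|_1[f]_j$, we have $[r_j]_j\le7D_j(b)$. We also use $[f]_{j+1}\le2[f]_j$ and $2^j\|f\|_1\le[f]_j$.

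In the identity $b=p_j(1-u_j)+bu_j^2$, replace the first $u_j$ by a best approximant. As $\|u_j\|_\infty\to0$, we get, for each fixed $k\ge1$,

$$D_{j+k+1}(b)\le C\,D_{j+k}(u_j)+o(1)D_j(b).\tag{5}$$

A nonnegative sequence satisfying $x_{j+k+1}\le y_j+o(1)x_j$ is summable whenever $(y_j)$ is. Since $D_{j+2}(u_j)\le CD_j(a)$, condition (3) for $a$ implies (3) for $b$. By symmetry the two are equivalent.

### A.2 Lemmas for the necessity

**Lemma 1.** *Suppose that $X$ is regenerative with H0($\kappa$), or that $\kappa=1$ and Theorem 2(a) holds. There are an integer $q\ge1$ and numbers $\eta_j\ge0$, with $\sum2^{j(\kappa-1)}\eta_j<\infty$, such that the following holds for all large $j$.*

*Put $G=10q2^j$. Take at most $n$ intervals $(s,s']$ with endpoints in $G\mathbb Z$, whose lengths and successive gaps equal $G$ or $2G$. Enlarge each by $2^{j+1}$ on both sides. The joint law of the restrictions of $X$ to the enlarged intervals dominates $e^{-C-n\eta_j}$ times a product of probability measures.*

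*Proof.* We first find $q$ and an event of positive probability, conditionally on which $X$ can be represented as
$$(X_{qt-q+1},\dots,X_{qt})=F(\zeta_{t-1},\zeta_t).$$
Here $\zeta$ is to be stationary and regenerative, with an aperiodic block length satisfying H0($\kappa$).

In the regenerative case, let $q$ be the span of $\tau$, condition on the cuts lying in $q\mathbb Z$, and group the observations by $q$. In the Harris case, take an accessible small set of order $q$ that is charged by its minorizing measure, and condition on $\xi_0$ lying in its cyclic class. The skeleton $(\xi_{qt})$ is then stationary, irreducible and strongly aperiodic (Meyn and Tweedie 2009, Chapter 5). Let $\zeta$ be its split chain, together with i.i.d. uniform variables used to draw the intermediate states.

Put $L=2^j$. It suffices to treat $\zeta$ on $n$ intervals $(s_i,s_i']$ of length at most $26L$, with gaps between $4L$ and $14L$. For the cuts of $\zeta$, write
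$$T_k=\mathbb P(\tau>k),\qquad v_k=\mathbb P(R_k=1\mid R_0=1),$$
$$\underline v=\min_{L\le k\le14L}v_k,\qquad w=\sum_{L\le k<14L}|v_{k+1}-v_k|.$$

Let $\sigma_i$ be the last cut at or before $s_i$, and $\sigma_i'$ the first cut at or after $s_i'$. Let $E_i=\{\sigma_i>s_i-L,\ \sigma_i'<s_i'+L\}$. Consider the triples formed by $\sigma_i$, $\sigma_i'$ and the restriction of $\zeta$ to $(s_i,s_i']$. On $\bigcap E_i$, regeneration shows that their joint law is the product of their laws times $\prod_{i<n}v_{\sigma_{i+1}-\sigma_i'}/\rho$. It therefore dominates a product measure of mass $\rho\prod_i(\underline v\,\mathbb P(E_i)/\rho)$.

We have $\mathbb P(\sigma_i>s_i-L)=\rho\sum_{k<L}T_k$. If this event occurs and $E_i$ does not, a block longer than $L$ starts in $(s_i-L,s_i')$. Thus
$$\mathbb P(E_i)/\rho\ge\sum_{k<L}T_k-27LT_L.$$
The renewal identity gives
$$1=\sum_{k\le2L}T_kv_{2L-k}\le(\underline v+w)\sum_{k<L}T_k+2LT_L.$$
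Hence $\underline v\,\mathbb P(E_i)/\rho\ge1-\eta_j/2$, where $\eta_j=2(w/\rho+29LT_L)$.

It remains to check summability, which also gives $1-\eta_j/2\ge e^{-\eta_j}$ for large $j$. The term $LT_L$ is handled by H0($\kappa$). For $w$ we follow Erdős, Feller and Pollard (1949). By aperiodicity, $T(z)=\sum T_kz^k$ has no zero in the closed unit disc, and $(1-z)\sum v_kz^k=1/T(z)$. Wiener's lemma with weight $(1+k)^{\kappa-1}$ gives $\sum k^{\kappa-1}|v_{k+1}-v_k|<\infty$. ∎

Now let $W\subset\mathbb Z$ be a finite set partitioned into *windows*. Vectors of $\mathbb R^W$ are extended by zero. Call a random vector $Y\in\mathbb R^W$ *standard* if $\mathbb E\langle\ell,Y\rangle^2\le|\ell|^2$ for every $\ell$ supported in a single window.

For a real summable sequence $u$, let $U=(u_{s-t})_{s,t\in W}$. Let $U^\circ$ be $U$ with zeros wherever $s$ and $t$ lie in the same window. Put $Q=\sup\mathbb E|uY|^2$, the supremum being over standard $Y$. Since convolutions commute, $|u^{\mathsf T}Y|=|uY|$.

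**Lemma 2.** *Assume H2, with $\lambda$ not Gaussian. There are $\delta_0>0$ and $C$, depending only on $V$, with the following property. Suppose that $\|u\|_\infty\le\delta_0$ and that the law of $(\varepsilon+u\varepsilon)_W$ dominates $e^{-\Lambda}\bigotimes_i\mu_i$, with one probability measure $\mu_i$ per window. Then, for all standard $Y$ and $Y'$,*
$$|\mathbb E\langle Y',U^\circ Y\rangle|\le C(\Lambda+Q).$$

*Proof. Step 1: the density.* Put $U'=(u_{s-t})_{s\in W,t\notin W}$, $M=(I+U)^{-1}=I-U+UMU$ and $B=MU'$. Let $\varepsilon'=\varepsilon_{W^c}$. The density of $(\varepsilon+u\varepsilon)_W$ with respect to $\lambda^W$ is
$$f(y)=\det M\ \mathbb E\exp\sum_{t\in W}\big[V(y_t)-V((My-B\varepsilon')_t)\big].$$
By Taylor's formula, the exponent is at most
$$\langle\psi(y),Uy\rangle+C\big(|uy|^2+|u\psi(y)|^2\big)+\langle B^{\mathsf T}\psi(y),\varepsilon'\rangle+\Gamma|B\varepsilon'|^2.$$
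Here $|B^{\mathsf T}\psi(y)|\le2|u\psi(y)|$. Testing $Q$ on white noise gives $\|U\|_{HS}^2+\|U'\|_{HS}^2\le Q$.

If $g$ is a standard Gaussian vector and $\delta_0$ is small, then by (1)
$$\mathbb Ee^{2\Gamma|B\varepsilon'|^2}=\mathbb Ee^{2\sqrt\Gamma\langle B^{\mathsf T}g,\varepsilon'\rangle}\le\mathbb Ee^{C|B^{\mathsf T}g|^2}\le e^{CQ}.$$
Also $\log\det M\le-\operatorname{tr}U+\|U\|_{H S}^2$. The Cauchy–Schwarz inequality and (1) now yield
$$\log f(y)\le\langle\psi(y),Uy\rangle-\operatorname{tr}U+C\big(|uy|^2+|u\psi(y)|^2+Q\big).\tag{6}$$

*Step 2: testing on a coupling.* Let $\mathcal E=\sum_i\mathrm{Ent}(\mu_i)$. The domination gives the $\mu_i$ finite second moments, so $\mathcal E<\infty$ by (6).

Let $\tilde\varepsilon$ have a law absolutely continuous with respect to $\lambda^W$, with i.i.d. coordinates of law $\lambda$ inside each window. Transport each window optimally to $\mu_i$. We obtain a vector $Z$ with marginals $\mu_i$, with a law absolutely continuous with respect to $\bigotimes\mu_i$, and with $\mathbb E|Z-\tilde\varepsilon|^2\le C\mathcal E$ by (1).

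The domination gives $\mathcal E\le\Lambda+\mathbb E\log f(Z)$. The vectors $\tilde\varepsilon$ and $\psi(\tilde\varepsilon)$ are constant multiples of standard vectors, and $\psi$ is Lipschitz. So (6) implies
$$\mathcal E\le\Lambda+\mathbb E\langle\psi(\tilde\varepsilon),U\tilde\varepsilon\rangle-\operatorname{tr}U+C\big(Q+\sqrt{Q\mathcal E}+\delta_0\mathcal E\big).$$
Pairs in the same window contribute exactly $\operatorname{tr}U$ to the expectation. For small $\delta_0$, the terms in $\mathcal E$ are absorbed by the left side. Therefore
$$-\mathbb E\langle\psi(\tilde\varepsilon),U^\circ\tilde\varepsilon\rangle\le\Lambda+CQ.\tag{7}$$

*Step 3: choice of the coupling.* Let $\Xi$ be the supremum of $\mathbb E\langle Y',U^\circ Y\rangle$ over pairs whose joint second-moment matrix is at most the identity on each window. It is finite, and the quantity to be bounded is at most $2\Xi$.

Only second moments matter, and adding independent noise in each window changes nothing. So we may take $(Y,Y')$ jointly Gaussian, with independent $N(0,1)$ coordinates inside each window.

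Let $\chi$ be the truncation at a level so large that $\mathbb E(Y_t-\chi(Y_t))^2\le1/25$. Writing $Y=\chi(Y)+(Y-\chi(Y))$, and similarly for $Y'$, gives
$$\mathbb E\langle\chi(Y'),U^\circ\chi(Y)\rangle\ge\mathbb E\langle Y',U^\circ Y\rangle-\tfrac25\Xi.$$

Since $\lambda$ is not Gaussian, the functions $1$, $x$ and $\psi(x)$ are linearly independent. Hence there are bounded functions $g_1$ and $g_2$ whose $\lambda$-integrals against these three are $(0,1,0)$ and $(0,0,1)$. Fix $c>0$ small. Given $(Y,Y')$, draw the $\tilde\varepsilon_t$ independently from the probability measures
$$\big(1+c\chi(Y_t)g_1-c\chi(Y_t')g_2\big)\lambda.$$
This vector meets the requirements of Step 2. For $s\ne t$, it satisfies
$$\mathbb E\psi(\tilde\varepsilon_s)\tilde\varepsilon_t=-c^2\,\mathbb E\chi(Y_s')\chi(Y_t).$$
Taking the supremum in (7) gives $\frac35c^2\Xi\le\Lambda+CQ$. ∎

### A.3 Proof of the necessity in Theorems 1 and 2

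Take $j$ large, $u=u_j$, $L=2^j$, and $G$ as in Lemma 1. Divide $(0,2nG]$ into $n$ consecutive pairs of intervals of length $G$. Keep one interval of each pair, by independent fair coins. Let $W$ be the union of the kept intervals, with its maximal subintervals as windows.

All lengths and gaps equal $G$ or $2G$. Since $\varepsilon+u\varepsilon=p_jX$, Lemma 1 shows that Lemma 2 applies to every outcome $W$, with $\Lambda=C+n\eta_j$.

We first bound $Q$. If $\omega_I$ is the midpoint of the arc $I$ of level $j$, then
$$|u|^2\le3\sum_I\sup_I|u|^2\,K_L(\cdot-\omega_I).$$
Write $\hat Y(\omega)=\sum Y_te^{2\pi it\omega}$. An interval of length $L$ meets at most one window. So, for standard $Y$,
$$\mathbb E\int K_L(\omega-\omega_I)|\hat Y(\omega)|^2d\omega=L^{-2}\sum_s\mathbb E\Big|\sum_{s<t\le s+L}e^{2\pi it\omega_I}Y_t\Big|^2\le\frac{|W|}L=10qn.$$
Thus $Q\le Cn\|u\|_\infty[u]_j=n\,o(1)D_j(b)$.

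Fix $k$ with $2^k\ge20q$, and put $J=j+k$. By the Hahn–Banach theorem, there is a complex measure $\sigma$ such that:

- $|\sigma|(I)\le3$ for each arc $I$ of level $J$;
- $\hat\sigma(t)=\int e^{2\pi it\omega}d\sigma$ vanishes for $|t|\le2^J$;
- $\int u\,d\sigma=D_J(u)$.

Write $d\sigma=\vartheta\,d|\sigma|$. Let $Z$ be a complex white noise with control measure $2^{-J}|\sigma|$, and put
$$Y_t=\int e^{-2\pi it\omega}dZ,\qquad Y_s'=\int e^{2\pi is\omega}\vartheta\,d\bar Z.$$
Then $\mathbb EY_s'Y_t=2^{-J}\hat\sigma(s-t)$. The large sieve inequality gives $\int|g|^2d|\sigma|\le C2^J\|g\|_2^2$ for polynomials of degree at most $2^J$. So the real and imaginary parts of $Y_W$ and $Y'_W$ are constant multiples of standard vectors.

As $2^J\ge2G$, we have $\hat\sigma(s-t)=0$ inside a window. Lemma 2 gives
$$2^{-J}\Big|\sum_{s,t\in W}u_{s-t}\hat\sigma(s-t)\Big|\le C+Cn\eta_j+n\,o(1)D_j(b).$$
Two points of $(0,2nG]$ at distance more than $2G$ both lie in $W$ with probability $1/4$. Average over the coins, divide by $n$, and let $n\to\infty$. Since $\sum_tu_t\hat\sigma(t)=D_J(u)$, we obtain
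$$D_{j+k}(u_j)\le C\eta_j+o(1)D_j(b).$$
By (5), condition (3) holds for $b$, and hence for $a$. ∎

### A.4 Proof of Proposition 1

Let $\Phi_0$ be the sum of the terms $\phi_i^{(t)}$ whose sites include both $0$ and $1$. Then $\mathbb P(R_0=1\mid X)=e^{-\Phi_0(X)}$ and $\mathbb E\Phi_0(X)\le c$. By Jensen's inequality, $\rho\ge e^{-c}$. The pair $(X,R)$ is a factor of an i.i.d. sequence, hence ergodic. So there are infinitely many cuts in both directions.

Let $\mathbb P'=\mathbb P(\cdot\mid R_0=1)$, under which the law of $X$ is equivalent to the original one. By (2),
$$\mathbb E'F(X-h)=\mathbb E'[F(X)J_h],\qquad J_h=\exp\big(-\Delta_hH-\Phi_0(X+h)+\Phi_0(X)\big).$$
Suppose that $h$ is supported in $(-\infty,0]$. By admissibility, $J_h$ is then a function of $X_{\le0}$, because the crossing terms cancel.

Let $F_+$ be a bounded function of $X_{>0}$, and let $g(X)=\mathbb E'[F_+\mid X_{\le0}]$. For every bounded function $F$ of $X_{\le0}$,
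$$\mathbb E'[F(X-h)F_+]=\mathbb E'[FF_+J_h]=\mathbb E'[FgJ_h]=\mathbb E'[F(X-h)g(X-h)].$$
Thus $g(X-h)=g(X)$ a.s. This extends to every finitely supported $h$, since $g$ ignores the positive coordinates.

So $g(a\varepsilon)$ is a.s. invariant under $\varepsilon\mapsto\varepsilon+k$ for each $k=bh$, and these vectors are dense in $\ell^2$. The relative entropy of $\varepsilon+k$ with respect to $\varepsilon$ is at most $\Gamma|k|^2/2$. By Pinsker's inequality, the invariance therefore extends to all finitely supported $k$. Fubini's theorem and Kolmogorov's zero–one law show that $g$ is constant.

Hence $X_{\le0}$ and $X_{>0}$ are independent under $\mathbb P'$. The remaining ties on each side depend only on that side of $X$ and on independent coins. So, given a cut, the observations and cuts on its left are independent of those on its right. Applying this at each successive cut, with stationarity, shows that the blocks are i.i.d. ∎

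### A.5 Lemmas for the sufficiency

A *tent* of height $c\ge0$ and half-width $w\le1/2$ is a function $c(1-\operatorname{dist}(\omega,\omega_0)/w)_+$. When $f''$ is a measure, $\|f''\|$ denotes its total variation.

**Lemma 3.** *Let $f\ge0$ be continuous with $\|f''\|<\infty$, and let $N\ge2$ be an integer. Then $f$ is a sum of tents of half-width at most $1/N$ and total height at most $N\|f\|_1+120\|f''\|/N$.*

*Proof.* Let $w=1/N$, and let $\bar f$ be the piecewise linear interpolant of $f$ on $w\mathbb Z$. On a cell $I=(x,x+w)$,
$$|f(y)-\bar f(y)|\le|f''|(I)\min(y-x,\,x+w-y).$$
At each node put $\delta(x)=w|f''|((x-w,x+w))$. Let $g$ be piecewise linear, with nodal values $(f(x)-\delta(x))_+$.

We claim that $g\le f$. This is clear on a cell where $g$ vanishes at both ends. If, say, $g(x)>0$, then on $I$
$$g(y)\le\bar f(y)-|f''|(I)(x+w-y)\le f(y).$$

The function $g$ is a sum of tents of total height $N\|g\|_1\le N\|f\|_1$. The difference $\bar f-g$ is a sum of tents of half-width $w$ and total height at most $2w\|f''\|$. Also $\|\bar f''\|\le\|f''\|$. So the remainder $f_1=f-g\ge0$ satisfies
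$$\|f_1\|_1\le3w^2\|f''\|,\qquad\|f_1''\|\le10\|f''\|.$$
Repeat the construction on the successive remainders, with $20N,20^2N,\dots$ in place of $N$. Stage $k\ge1$ uses total height at most $60\cdot2^{1-k}\|f''\|/N$. The series of tents converges uniformly, and the remainders tend to $0$ in $L^1$. ∎

For $N$ a power of two, call a complex sequence $\ell$ an *$N$-packet* if
$$\sum_t|\ell_t|^2\le1,\qquad\sum_{|t|\ge2^mN}|\ell_t|^2\le2^{-(2\kappa+1)m}\quad(m\ge0).$$

**Lemma 4.** *Assume (3). There are numbers $0<\alpha_j\le\beta_j$ and polynomials $m_j\ge0$ of degree less than $2^j$ such that:*

(i) *$\sup_j(j+1)\alpha_j<\infty$ and $\sum_j2^{j(\kappa-1)}\beta_j<\infty$;*

(ii) *$m_j$ and $d_j$ have uniform norms at most $C\alpha_j$ and $L^1$ norms at most $C2^{-j}\beta_j$;*

(iii) *for each $j$ and each complex $\theta$ with $|\theta|=1$, there is a uniformly convergent expansion*
$$m_j+\operatorname{Re}(\theta r_j)=\sum_\nu\frac{c_\nu}{N_\nu}|\ell_\nu(\omega)|^2,\qquad c_\nu\ge0,\qquad\sum_\nu c_\nu N_\nu^{\kappa-1}\le C,$$
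*where $\ell_\nu$ is an $N_\nu$-packet and $N_\nu\ge2^j$.*

*Proof. Case $\kappa>1$.* With $D_{-1}=0$, take
$$\alpha_j=\beta_j=2^{-\kappa j}+\sum_{i\ge j-1}D_i(b),\qquad m_j=6\sum_{i>j}2^i|d_i|*K_{2^j}.$$
Properties (i) and (ii) follow from (3) and from $[d_i]_i\le CD_{i-1}(b)$ for $i\ge1$. By (4) and $K_{2N}\le K_N$, we have $m_k-m_{k+1}\ge|d_{k+1}|$. So
$$m_j+\operatorname{Re}(\theta r_j)=\sum_{k\ge j}\big(m_k-m_{k+1}+\operatorname{Re}(\theta d_{k+1})\big)$$
is a sum of nonnegative polynomials. The $k$th has degree less than $2^{k+2}$ and integral at most $C2^{-k}\beta_k$. The Fejér–Riesz factorization gives (iii), with $N=2^{k+2}$ and $c\le C\beta_k$.

*Case $\kappa=1$.* Put $\alpha_0=\beta_0=1$ and, for $j\ge1$,
$$\alpha_j=2^{-j}+\min_{\deg g\le2^{j-1}}\|b-g\|_\infty,\qquad\beta_j=2^{-j}+D_{j-1}(b).$$
The sequence $(\alpha_j)_{j\ge1}$ is decreasing and summable, which gives (i). Let
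$$m_j=3\sum_I\sup_I|r_j|\,K_{2^j}(\cdot-\omega_I)\ge|r_j|.$$
Since $\sum_IK_{2^j}(\cdot-\omega_I)=1$, property (ii) holds.

Put $f=\operatorname{Re}(\theta b)$ and $g_i=\operatorname{Re}(\theta p_i)-m_i$. Then $g_i\le f$, $\|f-g_i\|_1\le C2^{-i}\beta_i$, and $g_i\to f$ uniformly. The function to be expanded is
$$f-g_j=\sum_{k\ge j}(f_{k+1}-f_k),\qquad f_k=\max_{j\le i\le k}g_i.$$

Let $\Omega_k=|g_0''|+\sum_{i=1}^k|g_i''-g_{i-1}''|$. Then $g_i''\ge-\Omega_k$ for $i\le k$. A maximum of convex functions is convex, so $f_k''\ge-\Omega_k$. As $f_k''$ has total mass zero, Bernstein's inequality gives
$$\|f_k''\|\le2\|\Omega_k\|_1\le C\sum_{i\le k}2^i\beta_i.$$
Apply Lemma 3 to $f_{k+1}-f_k$ with $N=2^{k+1}$, and sum over $k$. This writes $f-g_j$ as a sum of tents of half-width at most $2^{-j-1}$ and total height at most $C\sum_i\beta_i$.

It remains to expand a tent $\Theta$ of height $1$ and half-width $w$. A smooth dyadic partition of unity provides a smooth $\chi$, supported in $[1/2,2]$, with $\sum_{k\ge0}2^{-k}\chi(2^ks)^2=s$ on $[0,1]$. Thus $\Theta=\sum_k2^{-k}\chi(2^k\Theta)^2$.

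Let $N$ be the power of two in $[2^k/w,2^{k+1}/w)$. The function $\chi(2^k\Theta)$ has $L^1$ norm at most $C/N$, and its second derivative has total variation at most $CN$. Its Fourier coefficients are therefore bounded by $CN^{-1}\min(1,N^2/t^2)$. So it equals $CN^{-1/2}$ times an $N$-packet, and (iii) follows. ∎

### A.6 Proof of the sufficiency in Theorems 1 and 2

Assume (3). We show that $-H$ is admissible, and then check H0($\kappa$).

*Step 1: separating the scales.* Put
$$H_j=\sum_t\big[V((p_jx)_t)+\psi((p_jx)_t)(r_jx)_t\big].$$
The increments of $H_{-1}$ are deterministic. Since $p_j\to b$ in $\ell^1$ and $\psi$ is Lipschitz, $\Delta_hH_j\to\Delta_hH$ in $L^1$. It therefore suffices to show that
$$H_{j-1}-H_j\ \text{ is admissible with cost at most }C2^{j(\kappa-1)}\beta_j.\tag{8}$$

Fix $j\ge0$, and define the following functions of $x$:
$$w_t=\psi((p_jx)_t)-\psi((p_{j-1}x)_t),\qquad y_t=\alpha_j^{-1}\big(w_t-\mathbb Ew_t(X)\big).$$
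Both depend on coordinates within distance $2^{j+1}$ of $t$. Up to an energy with deterministic increments,
$$H_j-H_{j-1}=\sum_te_t+\alpha_j\langle y,r_jx\rangle,\tag{9}$$
where $e_t=V((p_jx)_t)-V((p_{j-1}x)_t)-\psi((p_{j-1}x)_t)(d_jx)_t$. Let $s_j^2=\mathbb E(d_jX)_0^2$. Then
$$s_j^2\le C\|d_j\|_2^2\le C2^{-j}\alpha_j\beta_j,\qquad|e_t|\le\Gamma(d_jx)_t^2,\qquad|y_t|\le\Gamma\alpha_j^{-1}\big(|(d_jx)_t|+s_j\big).\tag{10}$$

Since $V''$ and $V'''$ are bounded, the gradient of $\langle\ell,w(X)\rangle$ with respect to $\varepsilon$ has norm at most
$$C\|d_j\|_\infty|\ell|+C\Big(\sum_t\ell_t^2(d_jX)_t^2\Big)^{1/2}.$$
The $L^p$ norm of this quantity is at most $C_p\alpha_j|\ell|$. For $z=\sum_t(\ell_ty_t+\ell_t'x_t)$, write $\varrho(z)=(|\ell|^2+|\ell'|^2)^{1/2}$. By (1),
$$\|z(X)\|_{L^p}\le C_p\,\varrho(z).\tag{11}$$

*Step 2: three admissible energies.* Let $\gamma=(\beta_j/\alpha_j)^{1/2}\ge1$. Expressions such as $\int g|\hat x|^2$ denote translation-invariant quadratic forms in $(x,y)$. Adding $h$ changes finitely many coordinates of $(x,y)$, by bounded amounts. So the increments of such a form depend only on its symmetric kernel. By (11), they are continuous in $L^2$ under uniform convergence of the symbol.

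**(A)** *If $g\ge0$ is a polynomial of degree at most $N=2^k$, then $-\int g|\hat x|^2$ is admissible with cost at most $C(k+1)N^\kappa\int g$.*

Indeed,
$$-g=-3N\!\int g+(3Ng*K_N-g)+\sum_{i<k}3Ng*(K_{2^i}-K_{2^{i+1}}).$$
The constant gives a single-site energy. The other terms are nonnegative polynomials, by (4). By Fejér–Riesz, a nonnegative polynomial $g'$ of degree at most $M\ge1$ gives a sum of local squares, with cost at most $CM^\kappa\int g'$. Each of the $k+1$ terms thus costs at most $CN^\kappa\int g$.

**(B)** *Suppose that the coefficients of $z$ lie in an interval whose length $M\ge2^j$ is a power of two. Then $-\sum_t|z^{(t)}|$ is admissible with cost at most $C\gamma M^\kappa\varrho(z)$.*

Let $z_I$ be the part of $z$ indexed by an interval $I$. If $I'$ and $I''$ are the halves of $I$, then
$$-|z_I|=\big(|z_{I'}|+|z_{I''}|-|z_I|\big)-|z_{I'}|-|z_{I''}|,$$
and the bracket is nonnegative. Bisect repeatedly. By (11) and Cauchy–Schwarz, the brackets with $|I|=2^i\ge2^j$ cost at most $C2^{i\kappa}(M/2^i)^{1/2}\varrho(z)$. These bounds sum to at most $CM^\kappa\varrho(z)$.

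If $z$ does not involve $y$, we can continue down to single sites, and the claim holds without the factor $\gamma$. In general we stop at $|I|=2^j$. By (10),
$$|z_I|\le B_I:=\Big|\sum_{t\in I}\ell_t'x_t\Big|+\Gamma\alpha_j^{-1}\sum_{t\in I}|\ell_t|\big(|(d_jx)_t|+s_j\big).$$
Write $-|z_I|=(B_I-|z_I|)-B_I$. The first term is nonnegative and depends on at most $5\cdot2^j$ consecutive sites. The second is covered, up to a constant, by the case without $y$. Together they cost at most
$$C2^{j\kappa}\varrho(z_I)\big(1+\alpha_j^{-1}2^{j/2}\|d_j\|_2\big)\le C\gamma2^{j\kappa}\varrho(z_I).$$
Summing over $I$ proves (B).

**(C)** *If the two real coefficient sequences of $z$ are $N$-packets, with $N\ge2^j$, then $\sum_t(z^{(t)})^2$ is admissible with cost at most $C\gamma N^\kappa$.*

Let $z_m$ be the part of $z$ indexed by $(-2^mN,2^mN]$. Put $A_0=0$ and $A_m=2^{m/4}$ for $m\ge1$. The Huber functions $\Psi_m(s)=s^2-(|s|-A_m)_+^2$ increase with $m$, from $0$ to $s^2$, and $\Psi_m$ is $2A_m$-Lipschitz. Define
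$$\phi_m=\Psi_{m+1}(z_{m+1})-\Psi_m(z_m)+2A_m|z_{m+1}-z_m|.$$
Then
$$0\le\phi_m\le(|z_{m+1}|-A_m)_+^2+4A_m|z_{m+1}-z_m|.$$
By (11) with $p=4\kappa+3$, we get $\mathbb E\phi_m(X)\le C2^{-(\kappa+1/4)m}$. As $\phi_m$ depends on at most $C2^mN$ consecutive sites, these terms have total cost at most $CN^\kappa$.

Almost surely, at $X$ and at $X+h$,
$$z^2=\sum_m\phi_m-\sum_m2A_m|z_{m+1}-z_m|.$$
By (B), the second series costs at most $C\gamma N^\kappa\sum_m2^{-m/4}$. Its increments may be summed over $m$ and over the translates in either order, because the coefficients of $z_{m+1}-z_m$ have $\ell^1$ norm at most $CN^{1/2}2^{-\kappa m}$. This proves (C).

*Step 3: proof of (8).* Polarization gives
$$-\langle y,r_jx\rangle=\frac14\sum_{\theta^4=1}\int\big(m_j-\operatorname{Re}(\bar\theta r_j)\big)|\hat y+\theta\hat x|^2-\int m_j|\hat y|^2-\int m_j|\hat x|^2.$$
Multiply by $\alpha_j$ and insert the result in (9). We treat the pieces in turn.

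In the sum over $\theta$, use Lemma 4(iii), split each $|(\ell_\nu(y+\theta x))_t|^2$ into two real squares, and apply (C). This piece costs at most $C\alpha_j\gamma\le C\beta_j$.

Next, put $\bar m=\|m_j\|_\infty\le C\alpha_j$. Up to a constant energy,
$$-\alpha_j\!\int m_j|\hat y|^2=\alpha_j\!\int(\bar m-m_j)|\hat y|^2+\alpha_j\bar m\sum_t\Big[\frac{2\Gamma^2}{\alpha_j^2}\big((d_jx)_t^2+s_j^2\big)-y_t^2\Big]-\frac{2\Gamma^2\bar m}{\alpha_j}|d_jx|^2.$$
Likewise,
$$-\sum_te_t=\sum_t\big[\Gamma(d_jx)_t^2-e_t\big]-\Gamma|d_jx|^2.$$
By Fejér–Riesz and (10), everything on these two right-hand sides, except the last terms, is a sum of nonnegative functions of at most $C2^j$ consecutive sites. Their mean per site is at most $Cs_j^2$. They therefore cost at most $C2^{j(\kappa-1)}\alpha_j\beta_j$.

What remains is $-\int g|\hat x|^2$, with
$$g=\alpha_jm_j+(\Gamma+2\Gamma^2\bar m/\alpha_j)|d_j|^2.$$
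This is a nonnegative polynomial of degree at most $2^{j+2}$, with $\int g\le C2^{-j}\alpha_j\beta_j$. By (A), it costs at most $C(j+1)\alpha_j2^{j(\kappa-1)}\beta_j$. Since $(j+1)\alpha_j$ is bounded, (8) follows.

Proposition 1 now proves Theorem 1 for $\kappa=1$. Together with Sections 2.2 and A.3, it also proves Theorem 2.

*Step 4: moments, for $\kappa>1$.* Define $v_n$ and $T_n$ as in Lemma 1, now for the cuts of Algorithm 1. Then $\operatorname{Cov}(R_0,R_n)=\rho(v_n-\rho)$.

For large $n$, choose $j$ with $2^j\le n/8<2^{j+1}$. Let $R'$ be the cuts obtained from the ties with $n_i\le n/8$ only. Then
$$\mathbb P(R_0'\ne R_0)\le\sum_{n_i>n/8}n_i\,\mathbb E\phi_i(X).$$
Let $a'$ be the de la Vallée Poussin mean of $a$ for $N=2^j$. If $X$ is replaced by $a'\varepsilon$, then $R_0'$ and $R_n'$ become independent.

On $J=[-n,2n]$, the sequence $a'\varepsilon$ coincides with $a(I+B)\varepsilon$, where $B=b\,\mathbf 1_J(a'-a)$. Moreover,
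$$\|B\|_{HS}\le C\sqrt n\,\|a'-a\|_2\le CD_j(a).$$
In finite dimension and for small $B$, the relative entropy of $(I+B)\varepsilon$ with respect to $\varepsilon$ is
$$\mathbb E\sum_t\big[V(\varepsilon_t+(B\varepsilon)_t)-V(\varepsilon_t)\big]-\log\det(I+B)\le C\|B\|_{HS}^2,$$
because both first-order terms equal $\operatorname{tr}B$. The bound passes to infinite dimension by truncation and lower semicontinuity. Pinsker's inequality now gives
$$|v_n-\rho|\le C\sum_{n_i>n/8}n_i\,\mathbb E\phi_i(X)+CD_j(a).$$
Hence $\sum_{n\ge1}n^{\kappa-2}|v_n-\rho|<\infty$. Also $v_n\to\rho$, so $\tau$ is aperiodic.

The renewal identity can be written as
$$S_n:=\sum_{k>n}T_k=\mathbb E\tau\sum_{k\le n}T_k(v_{n-k}-\rho).\tag{12}$$
For $s>1$, H0($s$) is equivalent to $\sum_{n\ge1}n^{s-2}S_n<\infty$.

If $\kappa<2$, use the consequence $\sum S_nz^n\le(\mathbb E\tau)^2\sum|v_n-\rho|z^n$ of (12), valid for $0<z<1$. Integrating it against $(1-z)^{1-\kappa}dz$ proves H0($\kappa$).

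If $\kappa\ge2$, use the submultiplicative weight $(1+n)^{s-1}$ in (12). It shows that H0($s$) implies H0($s+1$) whenever $1\le s\le\kappa-1$. Starting from H0(1), finitely many steps give H0($\kappa$). ∎

### A.7 Proof of Theorem 3

(a) We may take $\varepsilon_t\sim N(0,1)$, so that $H=\frac12\int|b|^2|\hat x|^2$ up to a constant. For $k\ge1$, the $k$th Fourier coefficient of $-|b|^2$ is
$$g_k=c_k-\sum_{i\ge1}c_ic_{i+k}=\int s^{k-1}\Big(1-\sum_ic_is^i\Big)\mu(ds).$$
This sequence is convex, decreasing and summable. Hence
$$g_k=\sum_{n\ge2}w_n(n-k)_+,\qquad w_n=g_{n-1}-2g_n+g_{n+1}\ge0,\qquad\sum_nn^2w_n<\infty.$$
Up to single-site terms,
$$-H=\frac12\sum_{n\ge2}w_n\sum_t(x_{t+1}+\dots+x_{t+n})^2.$$
For $\kappa=1$ the cost is at most $C\sum n^2w_n$, and Proposition 1 applies.

(b) Let $j\ge2$, $n=2^{j-1}$, and $z=e^{2\pi i\omega}$ with $|\omega|\le1/2$. We have
$$\frac z{1-sz}-\frac zn\sum_{m=n}^{2n-1}\frac{1-(sz)^m}{1-sz}=\frac{z(sz)^n(1-(sz)^n)}{n(1-sz)^2}.$$
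The subtracted term is a polynomial of degree less than $2^j$. The right side has modulus at most $s^n\min\big((1-s)^{-1},C/(n\omega^2)\big)$. Summing over the arcs and integrating against $\mu$ gives
$$D_j(b)\le C\int\Big(\frac{s^n}{1-s}+ns^n\Big)\mu(ds)\le C\sum_{k>n/2}c_k.$$

Conversely, let $N=2^{j+1}$ and $\mathcal L(f)=\sum_{i<N}f(i/N)-N\int f$. This functional vanishes on polynomials of degree at most $2^j$, and $|\mathcal L(f)|\le4[f]_j$. Therefore
$$4D_j(b)\ge|\mathcal L(b)|=N\sum_{m\ge1}c_{mN}\ge\sum_{k\ge N}c_k.$$

So condition (3) for $b$ is equivalent to $\sum_j2^{j(\kappa-1)}\sum_{k\ge2^j}c_k<\infty$. This means $\sum c_k\log k<\infty$ when $\kappa=1$, and $\sum k^{\kappa-1}c_k<\infty$ when $\kappa>1$. Section A.1 and Theorem 1 complete the proof. ∎
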